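\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sR}{\mathsf R}
\newcommand{\sG}{\mathsf G}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\erfc}{erfc}

\title{Linear Spectral Statistics of Sparse Stochastic Block Models\\ beyond the Leading Order}
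\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear spectral statistics of balanced stochastic block models with $N$ nodes and average degree $1\ll d\ll N$. The central limit theorem of Han, Lee and Yang requires $d\gg N^{1/3}$ and a non-vanishing second Chebyshev coefficient. We remove both conditions. We prove asymptotic normality, with an explicit variance, for all smooth test functions when $d\ge N^{c}$, and for test functions analytic in a strip whenever $d\to\infty$. We find the shift of the mean caused by the communities on both sides of the Kesten--Stigum threshold and, when $d\ge N^c$, the mean itself up to $o(1)$. As an application, we determine the optimal test function for weak detection in the sparse regime and the error of the resulting test.
\end{abstract}

\section{Introduction}

This paper concerns the global eigenvalue fluctuations of a sparse stochastic block model (SBM) whose signal-to-noise ratio is of order one. We describe them down to the scale at which the communities become visible.

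\medskip
\textbf{Linear Spectral Statistics:}
Let $M$ be the centered and rescaled adjacency matrix of an SBM with $K$ communities and average degree about $d$. The linear spectral statistic (LSS) of a function $f$ and the Chebyshev coefficients of $f$ are
\[
L_M(f)=\Tr f(M),\qquad \tau_\ell(f)=\frac1{2\pi}\int_{-\pi}^{\pi}f(2\cos\theta)\cos(\ell\theta)\dd\theta .
\]
Thus $f=\tau_0+\sum_{\ell\ge1}\tau_\ell\Ch_\ell$ on $[-2,2]$, where $\Ch_\ell(u+u^{-1})=u^\ell+u^{-\ell}$. For $d\asymp N$, Han, Lee and Yang \cite{HLY} proved a central limit theorem (CLT) whose mean depends on $K$, and they built a test on it. For $d\asymp N^{2\phi}$ with $1/6<\phi<1/2$, and for analytic $f$ with $\tau_2(f)\ne0$, their CLT is
\begin{equation}\label{eq:old}
\sqrt{\frac d{2N}}\;\frac{L_M(f)-\E L_M(f)}{|\tau_2(f)|}\Rightarrow\mathcal N(0,1).
\end{equation}

\textbf{Main Problem:}
The fluctuation in \eqref{eq:old} is that of the number of edges, which says nothing about $K$. The test functions that are useful for detection are therefore among those excluded from \eqref{eq:old}. The extension to all $\phi<1/2$ and the optimal sparse test statistic are left open in \cite{HLY}. The second question requires control of $L_M(f)$ at order one, for functions $f$ that depend on $N$. The number of larger scales that lie above order one grows without bound as $\phi\to0$.

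\medskip
\textbf{Main Contribution:}
\begin{enumerate}
\item[(1)] A CLT for the LSS with no condition on $\tau_2(f)$, at every diverging degree and every finite signal strength (Theorem \ref{thm:clt} and Corollary \ref{cor:fixed}). The variance has a part of order one, which comes from cycles, and parts of order $N/d,N/d^2,\dots$, which come from trees.
\item[(2)] The dependence of the mean on $K$ and, for every $0<\phi<1/2$, the whole mean up to $o(1)$ (Theorem \ref{thm:mean}). The expansion in \cite{HLY} has error $o(\sqrt{N/d})$.
\item[(3)] The optimal LSS test in the sparse regime and its error (Theorem \ref{thm:test}).
\end{enumerate}
We treat the SBM itself, and not the more general entry distributions allowed in \cite{HLY}.

\medskip
\textbf{Related Works:}
At the scale $\sqrt{N/d}$, the CLT is known for all $d\to\infty$. It was proved for Erd\H os--R\'enyi graphs by Shcherbina and Tirozzi \cite{ST}, and for monomials of inhomogeneous graphs by Zhu and Zhu \cite{ZZ}; see \cite{He} for mesoscopic scales. In our setting the limit at this scale is zero when $\tau_2(f)=0$. The other subject of \cite{HLY}, the transition of the outliers, has since been treated for general inhomogeneous matrices in \cite{GHLZ}.

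The closest work at order one is that of Banerjee and Ma \cite{BM}. They related Chebyshev polynomials to signed cycles, proved a CLT with a mean shift for odd powers whenever $d\to\infty$, and treated even powers for $d\gg N^{1/3}$ (see, however, Remark \ref{rem:BM}). Optimal LSS tests for spiked Wigner matrices were developed in \cite{CL,JCL}.

Several of our tools are borrowed. The expansion in signed subgraph counts and their Gaussian limits are due to Janson \cite{J}. Extending a CLT by means of a variance bound is the strategy of \cite{ST}. Polynomial corrections to the semicircle equation, and random corrections indexed by forests, were used at the spectral edge in \cite{HLaY,L,HY}. Our computation of the mean is a discrete version of the $1/N$ expansion in \cite{KKP}. The main new step is that the Faber polynomials of the Galton--Watson spectral measure separate the scales $N/d^k$, and that finitely many of them account for all large fluctuations of a smooth statistic.

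\medskip
\textbf{Definition of the Model:}

\begin{definition}[Sparse SBM]
Let $p\to0$ and $d:=q^2:=Np(1-p)\to\infty$. Fix $K\ge1$ and let $\gamma_N\to\gamma\in\mathbb R$. Split $\{1,\dots,N\}$ into $K$ communities of equal size. Put $w_{ij}=K-1$ if $i$ and $j$ are in the same community, and $w_{ij}=-1$ otherwise. For the pairs $e=\{i,j\}$, take independent variables
\[
A_e\sim\mathrm{Bernoulli}(p_e),\qquad p_e=p+\frac{\gamma_Nq\,w_e}N,\qquad\text{and set}\quad M_{ij}=\frac{A_e-p}q .
\]
We allow either loops ($\omega=1$), as in \cite{HLY}, or no loops ($\omega=0$ and $M_{ii}=0$). We write $\E$ for the expectation in this model, and $\E_1$ for the expectation in the Erd\H os--R\'enyi case $K=1$.
\end{definition}

The Kesten--Stigum threshold is $|\gamma|=1$. The matrix in \cite{HLY} is $M$ times a scalar $1+O(1/N)$, which can be absorbed into $f$.

\begin{definition}[Regular test functions]
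A sequence of real functions $f=f_N$ is \emph{regular} if one of the following holds with constants $c,C>0$.
\begin{enumerate}
\item[(A)] We have $d\ge N^c$, and the sequence is bounded in the Schwartz space.
\item[(B)] Each $f_N$ is analytic in the strip $|\operatorname{Im}z|<c$, and $|f_N(z)|\le C/(1+|z|^2)$ there.
\end{enumerate}
\end{definition}

\textbf{Organization of the Paper:}
Section \ref{sec:main} states the results. Section \ref{sec:clt} deduces the CLT and the error of the test from two propositions. Section \ref{sec:end} lists some remaining questions. The appendices prove the two propositions and the formula for the mean.

\section{Main Results}\label{sec:main}

\subsection{CLT for general test functions}

Let $\cT$ be the Galton--Watson tree with $\mathrm{Poisson}(d)$ offspring, root $o$ and adjacency operator $A_\cT$. This operator is almost surely essentially self-adjoint, and $\sG=((z-A_\cT/q)^{-1})_{oo}$ satisfies
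\begin{equation}\label{eq:rde}
1/\sG=z-d^{-1}\textstyle\sum_j\sG_j\qquad(z\notin\mathbb R),
\end{equation}
where $j$ runs over the children of $o$ and the $\sG_j$ are independent copies of $\sG$ \cite{BL,BLS}. Let $\mu_d$ be the expected spectral measure of $A_\cT/q$ at $o$. Its free cumulants are the coefficients of the formal series $\cK(u)=\sum_{k\ge1}\kappa_{2k}u^{2k}$ determined by
\begin{equation}\label{eq:K}
\int(1+\cK(u)-ux)^{-1}\dd\mu_d(x)=1 .
\end{equation}
They are polynomials in $1/d$, starting with $\kappa_2=1$, $\kappa_4=d^{-1}$, $\kappa_6=d^{-2}$ and $\kappa_8=2d^{-2}+d^{-3}$. Lemma \ref{lem:gw} shows that $\kappa_{2k}=O(q^{-k})$ for $k\ge2$.

\begin{definition}[Corrected Chebyshev coefficients]
Fix an integer $k_0\ge1$ and let $\psi(u)=u^{-1}+\sum_{k\le k_0}\kappa_{2k}u^{2k-1}$. For $\ell\ge1$, set
\[
a_\ell(f)=\frac1{2\pi}\int_{-\pi}^\pi\sum_{j=0}^{k_0}\frac{f^{(j)}(2\cos\theta)}{j!}\big(\psi(e^{\mathrm i\theta})-2\cos\theta\big)^je^{\mathrm i\ell\theta}\dd\theta .
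\]
\end{definition}

For regular $f$ we have $a_\ell(f)=\tau_\ell(f)+O(1/d)$. If $f$ is odd, then $a_{2k}(f)=0$.

\begin{definition}[Tree covariance]
Define formal series $b(t)$ and $\rho_j(t)$, order by order, by $b(0)=0$, $\rho_1=1$ and
\begin{equation}\label{eq:rho}
\rho_j=\sum_{n\ge0}\binom{j+2n-1}{2n}(2n-1)!!\,\frac{t^{2n}\rho_2^n}{(1+b)^{j+2n}}\qquad(j\ge1).
\end{equation}
For an unlabeled tree $T$ with $|T|\ge1$ edges, let $\theta_k(T)$ be the coefficient of $t^k$ in the series $t^{|T|}\prod_{v\in T}(\deg v-1)!\,\rho_{\deg v}(t)$. Set
\[
\Sigma_{jk}=4jk\sum_T\frac{\theta_j(T)\theta_k(T)}{|\Aut T|}.
\]
\end{definition}

We have $\theta_k(T)=0$ for $k<|T|$ and $\theta_{|T|}(T)>0$. Hence the sum is finite, and every leading block of $\Sigma$ is positive definite. Write $\Sigma=\mathsf B\operatorname{diag}(v_k)\mathsf B^{T}$ with $\mathsf B$ unit lower triangular. The first values are $v_1=2$, $v_2=8$, $v_3=42$ and $v_4=256$.

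Let $c_1=\omega$, $c_2=0$ and $c_\ell=2\ell$ for $\ell\ge3$, and let $\cI=\{\ell:c_\ell>0\}$. Define
\begin{equation}\label{eq:V}
V_N(f)=\sum_{\ell\ge1}c_\ell\,\tau_\ell(f)^2+N\sum_{j,k=1}^{k_0}\Sigma_{jk}\,\frac{a_{2j}(f)\,a_{2k}(f)}{q^{j+k}} .
\end{equation}

\begin{theorem}[CLT for sparse SBM]\label{thm:clt}
Let $f=f_N$ be regular with $V_N(f)\ge c$ for a constant $c>0$. Suppose that $V_N(f)\ge cN/d^{k_0}$ or that $f$ is odd. Then, for every $K$ and $\gamma$,
\[
\frac{L_M(f)-\E L_M(f)}{\sqrt{V_N(f)}}\Rightarrow\mathcal N(0,1).
\]
\end{theorem}

In case (A) we may choose $k_0$ with $d^{k_0}\ge N$, and the second assumption is then automatic.

\begin{corollary}\label{cor:fixed}
The CLT holds, with a suitable $k_0$, for every regular $f$ that does not depend on $N$ and is not affine on $[-2,2]$.
\end{corollary}

If $\tau_2\ne0$, then $V_N\sim2\tau_2^2N/d$, which recovers \eqref{eq:old}. If $\tau_2=0\ne\tau_4$, then $V_N\sim\sum c_\ell\tau_\ell^2+8\tau_4^2N/d^2$. If $f$ is odd, then $V_N=\sum c_\ell\tau_\ell^2$ at every degree.

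To describe the mean, put
\[
\mathfrak m_\gamma(f)=-(1-\omega)\gamma\tau_1-\gamma^2\tau_2+
\begin{cases}\sum_{\ell\ge1}\gamma^\ell\tau_\ell&\text{if }|\gamma|\le1,\\[2pt]
f(\gamma+\gamma^{-1})-\sum_{\ell\ge0}\gamma^{-\ell}\tau_\ell&\text{if }|\gamma|>1.\end{cases}
\]

\begin{theorem}[Mean of the LSS]\label{thm:mean}
For every regular $f$,
\begin{equation}\label{eq:shift}
\E L_M(f)=\E_1L_M(f)+(K-1)\,\mathfrak m_\gamma(f)+o(1).
\end{equation}
In case (A), moreover,
\begin{equation}\label{eq:null}
\E_1L_M(f)=N\int f\dd\mu_d+\frac{f(2)+f(-2)}4-\frac{\tau_0}2-(2-\omega)\tau_2-6\tau_4+o(1).
\end{equation}
\end{theorem}

\subsection{Detection}

Let $0<|\gamma|<1$. We test $K=K_1$ against $K=K_2>K_1$, where $p$ and $\gamma_N$ are known and are the same under both hypotheses. The error of a test is the sum of its two error probabilities. Let $\sigma_\ell^2=c_\ell$ for odd $\ell$ and $\sigma_{2k}^2=c_{2k}+v_kN/d^k$, and set
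\begin{gather*}
\Delta_N^2=\sum_{\ell\in\cI}\frac{\gamma^{2\ell}}{\sigma_\ell^2}
=\omega\gamma^2+\sum_{k\ge1}\frac{\gamma^{4k+2}}{4k+2}+\sum_{k\ge2}\frac{\gamma^{4k}}{4k+v_kN/d^k},\\
\mathrm{err}_N=\erfc\Big(\frac{(K_2-K_1)\Delta_N}{2\sqrt2}\Big).
\end{gather*}

\begin{theorem}[Optimal LSS test]\label{thm:test}
\leavevmode
\begin{enumerate}
\item[(a)] Let $f$ be as in Theorem \ref{thm:clt}. Every test that compares $L_M(f)$ with a deterministic threshold has error at least $\mathrm{err}_N-o(1)$. The same holds if $L_M(f)$ is replaced by any symmetric polynomial of bounded degree in the eigenvalues, with arbitrary $N$-dependent coefficients.
\item[(b)] If $d^{k_0}\ge N$, the error $\mathrm{err}_N+o(1)$ is attained by a regular function that equals
\[
-\tfrac12\log(1-\gamma x+\gamma^2)+\tfrac12\gamma x+\textstyle\sum_{k\le k_0}t_k\Ch_{2k}(x)
\]
near $[-2,2]$. The $t_k$ solve the linear system \eqref{eq:opt}, and the threshold is the midpoint of the two means given by Theorem \ref{thm:mean}. If $d=N^{o(1)}$, odd polynomials of fixed degree come arbitrarily close to $\mathrm{err}_N$.
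\end{enumerate}
\end{theorem}

The mode $2k$ is thus lost as $d$ falls below $N^{1/k}$. By Proposition \ref{prop:poly}, tests based on signed cycles approach the smaller error obtained by deleting the terms $v_kN/d^k$. For two communities with independent labels, that smaller error is the one of the likelihood ratio test \cite{B}. LSS tests match it if and only if $d\gg\sqrt N$.

\begin{remark}\label{rem:BM}
Optimality of an LSS test is asserted in \cite{BM} for $d\gg N^{1/3}$, on the basis of the variance estimate in Theorem 3.3 there. That estimate omits a term. For $\omega=0$, with $\cC_4$ as in Section \ref{sec:clt}, we have the identity
\[
\Tr\Ch_4(M)=\cC_4+2\sum_i\Big(\sum_jM_{ij}^2-1\Big)^2-\sum_{i,j}M_{ij}^4 .
\]
The last sum has variance of order $N/d^3$, the order found in \cite{BM}. The middle term has variance about $8N/d^2$, which is negligible only for $d\gg\sqrt N$.
\end{remark}

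\section{Central Limit Theorem for Sparse Stochastic Block Models}\label{sec:clt}

\subsection{Proof of Theorem \ref{thm:clt}}

Define the Faber polynomials $F_\ell$ by the formal identity
\begin{equation}\label{eq:faber}
-\log(1+\cK(u)-ux)=\sum_{\ell\ge1}F_\ell(x)\frac{u^\ell}\ell .
\end{equation}
Each $F_\ell$ is monic of degree $\ell$, and $F_\ell=\Ch_\ell+O(1/d)$ coefficientwise. For $\ell\in\cI$, let $\cC_\ell=\sum M_{i_1i_2}\cdots M_{i_\ell i_1}$, where the sum is over distinct indices. For $\ell\notin\cI$, let $\cC_\ell=0$.

\begin{proposition}\label{prop:poly}
There are random variables $\cY_k$ such that, for each fixed $\ell$ and with errors in $L^2$,
\[
\Tr F_\ell(M)-\E_1\Tr F_\ell(M)=\cC_\ell+o(1)+
\begin{cases}\sqrt N\,q^{-k}\,(\cY_k+o(1))&\text{if }\ell=2k,\\0&\text{if $\ell$ is odd.}\end{cases}
\]
Each $\cC_\ell$ and $\cY_k$ is bounded in $L^2$, and they converge jointly to a Gaussian family. In the limit, the $\cC_\ell$ with $\ell\in\cI$ are independent with laws $\mathcal N((K-1)\gamma^\ell,c_\ell)$. The $\cY_k$ are independent of them and centered, with covariance $\Sigma$.
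\end{proposition}

\begin{proposition}\label{prop:rem}
Let $f$ be regular, let $L\ge2k_0+2$, and put $f_L=f-\sum_{\ell=1}^La_\ell(f)F_\ell$. Then
\[
\Var L_M(f_L)\le CL^{-2}+o(1)+C_LN/d^{k_0+1}\qquad(N\to\infty),
\]
where $C$ does not depend on $L$. If $f$ is odd, the last term can be dropped.
\end{proposition}

These are proved in Appendices \ref{app:poly} and \ref{app:rem}. Since $\Sigma$ is positive definite, $\sqrt Nq^{-k}a_{2k}=O(\sqrt{V_N})$ for $k\le k_0$. For fixed $k>k_0$, the same quantity is $o(\sqrt{V_N})$ by the assumptions of the theorem. The two propositions therefore give
\[
L_M(f)-\E L_M(f)=\sum_{\ell\le L}\tau_\ell\,(\cC_\ell-\E\cC_\ell)+\sqrt N\sum_{k\le k_0}q^{-k}a_{2k}\cY_k+\mathcal E,
\]
with $\|\mathcal E\|_2\le(C/L+o(1))\sqrt{V_N}$. Divide by $\sqrt{V_N}$ and pass to a subsequence along which all the coefficients converge. The two sums then converge to a centered Gaussian. Its variance differs from $1$ by at most $C\sup_N\sum_{\ell>L}c_\ell\tau_\ell(f)^2$. Letting $L\to\infty$ proves the theorem.

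For Corollary \ref{cor:fixed}, note that some $\tau_\ell$ with $\ell\ge2$ is non-zero, so $V_N\ge c$. This settles case (A). In case (B), if $\tau_{2k}\neq0$ for some $k\ge1$, take $k_0=k$. Otherwise the even part of $f$ is constant, hence zero, and $f$ is odd. \qed

\subsection{Proof of Theorem \ref{thm:test}}

By Theorems \ref{thm:clt} and \ref{thm:mean}, the least error of a threshold test based on $L_M(f)$ is
\[
\erfc\Big(\frac{(K_2-K_1)|\mathfrak m_\gamma(f)|}{2\sqrt{2V_N(f)}}\Big)+o(1),
\]
and the midpoint of the means attains it. Put $\hat f_{2k}=\sum_{j=k}^{k_0}\mathsf B_{jk}q^{k-j}a_{2j}(f)$ for $k\le k_0$, and $\hat f_\ell=\tau_\ell(f)$ for all other $\ell$. Then $\hat f_\ell=\tau_\ell+O(1/q)$, so
\[
\mathfrak m_\gamma(f)=\sum_{\ell\in\cI}\gamma^\ell\hat f_\ell+o(1),\qquad
V_N(f)=\sum_{\ell\le2k_0}\sigma_\ell^2\hat f_\ell^2+\sum_{\ell>2k_0}c_\ell\hat f_\ell^2+o(1).
\]
We argue along subsequences. If $V_N\to\infty$, the error tends to $1$. If $V_N$ is bounded, then either $f$ is odd, or $N=O(d^{k_0})$ and so $\sigma_\ell^2\to c_\ell$ for each $\ell>2k_0$. In both cases the Cauchy--Schwarz inequality gives $\mathfrak m_\gamma(f)^2/V_N\le\Delta_N^2+o(1)$.

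For $d^{k_0}\ge N$, equality holds for the function in (b) provided that
\begin{equation}\label{eq:opt}
\hat f_2=0,\qquad \hat f_{2k}=\gamma^{2k}/\sigma_{2k}^2\quad(2\le k\le k_0),
\end{equation}
because its other coefficients are $\gamma^\ell/c_\ell$ for $\ell\in\cI$. The matrix of this system for $(t_k)$ is $I+O(1/q)$. The solution is therefore bounded, and a fixed smooth cutoff makes the function regular. For $d=N^{o(1)}$, the even terms of $\Delta_N^2$ vanish in the limit. We then apply Proposition \ref{prop:poly} to the sum of $\gamma^\ell F_\ell/c_\ell$ over odd $\ell\in\cI$ with $\ell\le L$.

It remains to treat symmetric polynomials of degree at most $L$. Let $P_\ell=F_\ell$ for odd $\ell$, and $P_{2k}=\sum_{j\le k}(\mathsf B^{-1})_{kj}q^{j-k}F_{2j}$. Consider the vector with coordinates $(\Tr P_\ell(M)-\E_1\Tr P_\ell(M))/\sigma_\ell$ for $\ell\le L$, omitting $\ell=1$ if $\omega=0$. By Proposition \ref{prop:poly}, it converges along a subsequence to a Gaussian vector with identity covariance and means $(K-1)\mathbf 1_{\ell\in\cI}\lim\gamma^\ell/\sigma_\ell$.

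The test is given by the sign of a polynomial of degree at most $L$ in this vector. Unless the test is trivial, we may normalize the coefficients so that, along a further subsequence, the polynomial has a non-zero limit. The zero set of the limit has Gaussian measure zero. The error thus converges to that of a test between the two Gaussian laws, and the Neyman--Pearson lemma gives the bound. \qed

\section{Conclusion and Future Works}\label{sec:end}

We obtained the fluctuations of the LSS of a sparse balanced SBM down to order one, together with the effect of the communities on the mean and the resulting optimal test. For $d=N^{o(1)}$ we assumed analyticity, and we did not prove \eqref{eq:null} in that range. It would be of interest to remove these restrictions, and to treat weighted or unbalanced models.

\appendix
\section{Preliminaries}

\subsection{The Galton--Watson tree}

Define the formal series
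\[
R(u)=(1+\cK(u)-uM)^{-1},\qquad \sR(u)=\big((1+\cK(u)-uA_\cT/q)^{-1}\big)_{oo}.
\]
The series $\sR$ is even in $u$, and $\E\sR=1$ by \eqref{eq:K}. Let $\sR_j$ be the copies of $\sR$ at the children of $o$, and put
\[
t=u^2/q,\qquad b_q=\cK-u^2,\qquad \Xi=q^{-1}\Big(\sum_j\sR_j-d\Big).
\]
The formal version of \eqref{eq:rde} is
\begin{equation}\label{eq:rec}
\sR\,(1+b_q-t\Xi)=1 .
\end{equation}

\begin{lemma}\label{lem:gw}
Expand $b_q$, $\sR$ and $\Xi$ in powers of $t$. The coefficients of $b_q$, and all joint moments of the coefficients of $\sR$ and $\Xi$, are polynomials in $1/q$. In particular $\kappa_{2k}=O(q^{-k})$ for $k\ge2$. Moreover, $\E\sR^j=\rho_j(t)+O(1/q)$ coefficientwise.
\end{lemma}

\begin{proof}
Write $X^{[k]}$ for the coefficient of $t^k$ in $X$. The series $\Xi$ is a centered compound Poisson sum. For $n\ge2$, the joint cumulant of $\Xi^{[k_1]},\dots,\Xi^{[k_n]}$ is therefore $q^{2-n}\E\prod_i\sR^{[k_i]}$. Taking expectations in \eqref{eq:rec} gives $b_q=t\,\E[\Xi\sR]$. Also, by \eqref{eq:rec}, $\sR^{[k]}$ is a universal polynomial in the $\Xi^{[j]}$ with $j<k$ and the $b_q^{[j]}$ with $j\le k$. The first claim follows by induction on $k$, starting from $\sR^{[0]}=1$.

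At $1/q=0$ only the second cumulants survive, so $\Xi$ has the moments of a centered Gaussian with variance $\E\sR^2$. Expanding $\sR^j=(1+b_q-t\Xi)^{-j}$ then gives \eqref{eq:rho}.
\end{proof}

\subsection{Sums over walks}

Since $M_e$ takes two values, for $n\ge1$ we have
\begin{equation}\label{eq:ab}
M_e^n=\alpha_n+\beta_nM_e,\qquad \beta_n=q^{1-n}\big((1-p)^n-(-p)^n\big),\qquad\alpha_n=\beta_{n-1}/N .
\end{equation}
Thus $\alpha_1=0$, $\beta_1=1$ and $\alpha_2=1/N$. Write $M=H+B$ with $B=\E M$. Then
\begin{equation}\label{eq:H}
B_e=\gamma_Nw_e/N,\qquad\E H_e^2=(1+o(1))/N,\qquad|H_e|\le1/q,\qquad\textstyle\sum_jw_{ij}=0 .
\end{equation}

Fix $i\ne j$. A \emph{pattern} is a walk with endpoints in $\{i,j\}$, up to relabeling of the other vertices. Its \emph{walk sum} is the sum of $\prod M_e$ over all walks with that pattern.

Attach independent copies of $\cT$ to $i$ and $j$. Suppose that the pattern has length $n$ and that its graph is a tree containing only one of $i,j$. The \emph{tree value} of the walk sum is then $q^{-n}$ times the number of such walks in the corresponding copy of $\cT$. All other walk sums have tree value $0$. For example, $R_{ii},R_{jj},R_{ij}$ have tree values $\sR,\sR',0$, where $\sR'$ is an independent copy of $\sR$.

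\begin{lemma}\label{lem:walk}
Let $P$ be a polynomial of bounded degree, with bounded coefficients, in finitely many walk sums. Let $P^{\rm tree}$ be the same polynomial in their tree values. Then $\E P=\E P^{\rm tree}+O(1/N)$. In particular, $\|P\|_2\le\|P^{\rm tree}\|_2+O(N^{-1/2})$.
\end{lemma}

\begin{proof}
Expand a monomial according to the joint pattern of its walks. Suppose that their union with $\{i,j\}$ has $v$ vertices and $r$ edges, and that the edge $e$ is used $n_e$ times. Since $\E M_e^n=O(1/N)$, the contribution is $O(N^{v-2-r})$. This is $O(1/N)$ unless the union consists of two disjoint trees, one containing $i$ and one containing $j$.

In that case all $n_e$ are even, and we expand $\prod_e(\alpha_{n_e}+\beta_{n_e}B_e)$. If some edges carry $B$, the forest they form has a leaf other than $i,j$. By \eqref{eq:H}, the sum over the label of that leaf gains a factor $1/N$. The remaining term is $d^rq^{-\sum n_e}+O(1/N)$, because a relative error $O(p)$ in \eqref{eq:ab} occurs only together with a factor $O(1/d)$. The factorial moments of $\mathrm{Poisson}(d)$ are the powers of $d$. Hence $d^r$ is also the expected number of copies of the joint pattern in the two trees.
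\end{proof}

\subsection{Resolvents}\label{sec:res}

Let $\eta=|\operatorname{Im}z|\in(0,1]$. We write $X\lesssim Y$ or $X=\cO(Y)$ if $|X|\le C\eta^{-C}Y$, and $X=\cO_2(Y)$ if $\|X\|_2\lesssim Y$.

Let $f$ be regular, let $\varphi\in\{f,f'\}$, and let $C$ be given. There is a complex measure $\nu$ on $\{0<\eta\le1\}$ such that
\begin{equation}\label{eq:HS}
\varphi(x)=\int\frac{\dd\nu(z)}{z-x}\quad(x\in\mathbb R),\qquad\int\eta^{-C}\dd|\nu|=O(1).
\end{equation}
In case (A) this is the Helffer--Sj\"ostrand formula. In case (B) it is Cauchy's formula on two fixed horizontal lines. With $\varphi=f'$, it represents $f$, up to constants, as a superposition of the functions
\[
h_z(x)=-\log(z-x).
\]

We may and do assume that $\eta\ge q^{-c_0}$ for a small fixed $c_0>0$. In case (B) this holds on the support of $\nu$ for large $N$. In case (A), every quantity that we integrate against $\nu$ is bounded in $L^2$ by a fixed power of $N/\eta$. The region $\eta<q^{-c_0}$ thus contributes $O(N^{-10})$ if $C$ in \eqref{eq:HS} is large.

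Let $G=(z-M)^{-1}$ and $\langle G\rangle=N^{-1}\Tr G$. Let $g$ solve $g+g^{-1}=z$ with $|g|<1$. A superscript $(i)$ means that the vertex $i$ has been removed; the resulting matrices are padded with zeros. By the symmetry of the model, the law of $G_{ii}$ does not depend on $i$. We have
\begin{equation}\label{eq:minor}
G_{jk}-G^{(i)}_{jk}=\frac{G_{ji}G_{ik}}{G_{ii}},\qquad\sum_j|G_{jj}-G_{jj}^{(i)}|\le\frac1\eta,\qquad\sum_j|G_{ij}|^2\le\frac1{\eta^2}.
\end{equation}
Group the edges by their larger endpoint and apply the Efron--Stein inequality. By \eqref{eq:minor},
\begin{equation}\label{eq:var}
\Var\Big(\sum_i\xi_iG_{ii}^n\Big)\le CNn^2\eta^{-2n}\qquad\text{for deterministic bounded }\xi_i .
\end{equation}
If the $y_j$ are independent of the $i$-th row of $M$, then \eqref{eq:H} gives
\begin{equation}\label{eq:lin}
\E\Big|\sum_jM_{ij}y_j\Big|^2\le\frac CN\sum_j\E|y_j|^2 .
\end{equation}

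\begin{lemma}\label{lem:schur}
Let $S_i=\sum_{j\ne i}M_{ij}^2G_{jj}^{(i)}$. Then $G_{ii}(z-S_i-Z_i)=1$ with $Z_i=\cO_2(N^{-1/2})$. Moreover, $G_{ii}=g+\cO_2(1/q)$, $|z-2g|\ge\eta$ and $|1-g^2|\ge\eta/2$.
\end{lemma}

\begin{proof}
Schur's formula gives $Z_i=M_{ii}+\sum_{j\ne k}M_{ij}G^{(i)}_{jk}M_{ik}$. Substitute $M=H+B$. The part quadratic in $H$ has second moment at most $CN^{-2}\E\sum|G^{(i)}_{jk}|^2\lesssim1/N$. The other parts are $\cO_2(N^{-1/2})$, because the rows of $B$ have norm $O(N^{-1/2})$.

Put $m=\E\langle G\rangle$. Since $M_{ij}^2=1/N+\beta_2M_{ij}$, the bounds \eqref{eq:minor}--\eqref{eq:lin} give $S_i=m+\cO_2(1/q)$. Hence $G_{ii}=(z-m)^{-1}+\cO_2(1/q)$. Taking expectations and subtracting $g=(z-g)^{-1}$, we get
\[
(m-g)\,\frac{z-m-g}{z-m}=\cO(1/q).
\]
The imaginary parts of $z$, $-m$ and $-g$ have the same sign. So $|z-m-g|\ge\eta$, and the fraction has modulus at least $\eta/2$. This gives $m=g+\cO(1/q)$. The same two inequalities with $g$ in place of $m$ are the last two claims.
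\end{proof}

For an edge $e$, let $J_e$ be its symmetric $0$--$1$ matrix. For a function $X$ of $M$, put
\[
X(s)=X(M+sJ_e/q),\qquad\delta_eX=X(1)-X(0),\qquad\nabla_eX=X|_{A_e=1}-X|_{A_e=0}.
\]
On the event $A_e=0$ we have $\nabla_eX=\delta_eX$. The Efron--Stein inequality therefore gives
\begin{equation}\label{eq:ES}
\Var X\le\sum_ep_e(1-p_e)\E|\nabla_eX|^2\le Cp\sum_e\E|\delta_eX|^2 .
\end{equation}
Let $e=\{i,j\}$ with $i\ne j$, and let $|s|\le2$. Put $x=G_{ii}G_{jj}/d$ and $\mathsf D(s)=(1-sG_{ij}/q)^2-s^2x$. A computation with $2\times2$ matrices gives
\begin{equation}\label{eq:two}
G_{ii}(s)=\frac{G_{ii}}{\mathsf D(s)},\qquad G_{ij}(s)=\frac{G_{ij}+s(G_{ii}G_{jj}-G_{ij}^2)/q}{\mathsf D(s)} .
\end{equation}
For $\Phi=\Tr h_z(M)$, it also gives
\begin{equation}\label{eq:Phi}
\Phi(s)-\Phi(0)=-\log\mathsf D(s)=-\log(1-s^2x)+\frac{2sG_{ij}}{q(1-s^2x)}+\cO\Big(\frac{|G_{ij}|^2}d\Big).
\end{equation}

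\section{Proof of Proposition \ref{prop:poly}}\label{app:poly}

Let $S$ be a graph without isolated vertices. Loops are allowed if $\omega=1$, and a loop counts as a cycle of length one. Put $\chi(S)=|V(S)|-|E(S)|$ and
\[
U_S(M)=N^{-\chi(S)/2}\sum_{\iota}\prod_{e\in E(S)}M_{\iota(e)},
\]
where $\iota$ runs over the injections of $V(S)$ into $\{1,\dots,N\}$. For the cycle of length $\ell$, we have $U_S=\cC_\ell$.

\begin{lemma}\label{lem:U}
Each $U_S(M)$ is bounded in $L^2$. For trees and cycles $S$, these variables converge jointly to independent Gaussians with variances $|\Aut S|$. The mean is $0$ for a tree and $(K-1)\gamma^\ell$ for the cycle of length $\ell$.
\end{lemma}

\begin{proof}
Substitute $M=H+B$, and let $S'\subset S$ be the subgraph whose edges carry $H$. Suppose that $n$ vertices of $S$ lie outside $S'$, and that $j$ of them are leaves of $S$. Fix the labels on $S'$.

The sum of $\prod_{e\notin S'}w_{\iota(e)}$ over the other labels is $O(N^{n-j/2})$. Indeed, inclusion--exclusion writes it as a bounded combination of unrestricted sums in which some vertices are identified. By \eqref{eq:H}, such a sum vanishes unless each of the $j$ leaves is identified with another vertex.

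Products of $H$ over different edge sets are orthogonal. The term indexed by $S'$ thus has $L^2$ norm
\[
O\big(N^{(\chi(S)-\chi(S')-j)/2}\big).
\]
Counting degrees shows that at least $n-j/2$ edges lie outside $S'$. So $\chi(S)-\chi(S')\le j/2$, and the norm is $O(N^{-j/4})$. This proves the first claim.

If $S$ is a tree and $S'\ne S$, then $j\ge1$ or $S'$ is disconnected, and the term is $o(1)$. If $S$ is a cycle, a proper non-empty $S'$ has $\chi(S')\ge1$ and gives $o(1)$. The empty $S'$ gives $\Tr(\gamma_Nw/N)^\ell+o(1)\to(K-1)\gamma^\ell$.

It remains to find the joint moments of the $U_S(H)$ for trees and cycles. Expand a moment according to the overlaps of the copies. Every edge must be covered $n_e\ge2$ times. A component $\Gamma$ of the union that contains $r$ of the trees contributes a factor
\[
O\big(N^{\chi(\Gamma)-r/2}q^{-\sum(n_e-2)}\big).
\]
If $\Gamma$ is a tree, then $r\ge2$, and the factor is $o(1)$ unless $\Gamma$ consists of two coinciding trees. Otherwise $\chi(\Gamma)\le0$, and the factor is $o(1)$ unless $\Gamma$ consists of two coinciding cycles. A coinciding pair contributes $|\Aut S|+o(1)$. This is Wick's formula.
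\end{proof}

Expand $\Tr M^n$ over closed walks and apply \eqref{eq:ab} to each edge. Group the terms by the walk up to relabeling and by the set $S$ of edges that receive $\beta_{n_e}M_e$. Let $\Gamma$ be the graph of the walk. The set $S$ contains all edges with $n_e=1$, and the terms with $S=\emptyset$ add up to $\E_1\Tr M^n$. Every other group equals $U_S$ times a coefficient of size
\[
O\big(N^{\chi(\Gamma)-\chi(S)/2}q^{-y}\big),\qquad y=\sum_{e\in S}(n_e-1)+\sum_{e\notin S}(n_e-2)\ge0 .
\]
Let $\mathrm{cc}$ denote the number of components and $\mathrm{cyc}$ the cycle rank. Then
\[
2\chi(\Gamma)-\chi(S)=2-\mathrm{cc}(S)-\mathrm{cyc}(\Gamma)-\big(\mathrm{cyc}(\Gamma)-\mathrm{cyc}(S)\big).
\]
A closed walk crosses each bridge an even number of times. In particular, $y\ge|E(S)|$ if $\Gamma$ is a tree. By Lemma \ref{lem:U}, only two kinds of terms can fail to be $o(1)$ in $L^2$:
\begin{enumerate}
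\item[(i)] $\Gamma$ is a tree and $S=T$ is a subtree;
\item[(ii)] $\Gamma$ is unicyclic and $S$ is its cycle, which is traversed once, while every other edge is traversed twice.
\end{enumerate}
We sum them using the following form of \eqref{eq:faber}:
\[
\sum_\ell\Tr F_\ell(M)\frac{u^\ell}\ell=-N\log(1+\cK)+\sum_n\Tr M^n\,\frac{s^n}n,\qquad s=\frac u{1+\cK(u)} .
\]

\emph{Terms of type (i).} Fix a labeled copy of $T$. Consider a walk with $r$ edges outside $T$, up to relabeling of the vertices outside $T$. It contributes $d^rq^{|T|-n}(1+O(p))$ to the coefficient of $\prod_{e\in T}M_e$. The factor $1+O(p)$ may be dropped at a total cost of $O(p\sqrt N/q)=o(1)$. As in Lemma \ref{lem:walk}, $d^r$ is the expected number of such walks when an independent copy of $\cT$ is attached to every vertex of $T$.

Let $\pi$ be the closed walk formed by the steps in $T$. By cyclic rotation, we may replace the weight $1/n$ by $1/|\pi|$ and keep only the walks whose first step is in $T$. A step of $\pi$, followed by a closed walk in the attached tree, has generating function $u\sR/q$. Let $n_v(\pi)$ be the number of arrivals of $\pi$ at $v$. The coefficient of $\prod_{e\in T}M_e$ is then
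\[
q^{|T|}\sum_\pi\frac{(u/q)^{|\pi|}}{|\pi|}\prod_v\E\sR^{n_v(\pi)}
=\sum_\pi\frac{t^{|\pi|/2}\,q^{|T|-|\pi|/2}}{|\pi|}\prod_v\E\sR^{n_v(\pi)},
\]
where $\pi$ runs over the closed walks in $T$ that use every edge. This series is even in $u$.

There are $2|T|\prod_v(\deg v-1)!$ walks $\pi$ of the least length $2|T|$, and they have $n_v=\deg v$. By Lemma \ref{lem:gw}, the coefficient of $u^{2k}$ is $q^{-k}(\theta_k(T)+O(1/q))$. Summing over copies gives the stated tree term, with
\[
\cY_k=2k\sum_T\theta_k(T)\,\frac{U_T}{|\Aut T|}.
\]

\emph{Terms of type (ii).} Each walk, up to relabeling outside $S$, has weight $1+o(1)$. We use the same rotation. There are $|\Aut S|$ tours of a cycle $S$ of length $\ell$, and the excursions after each step are counted by the Catalan numbers $\mathrm{Cat}_k$. The coefficient of $\cC_\ell$ is therefore, coefficientwise in $u$,
\[
\frac1\ell\Big(\sum_{k\ge0}\mathrm{Cat}_k\,s^{2k+1}\Big)^\ell+o(1)=\frac{u^\ell}\ell+o(1).
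\]
Here we used $s=u/(1+u^2)+O(1/d)$. The joint convergence follows from Lemma \ref{lem:U}. \qed

\section{Proof of Proposition \ref{prop:rem}}\label{app:rem}

By Rouch\'e's theorem, the equation $\psi(u)=z$ has exactly one solution in the unit disc. From now on $u$ denotes this number. Since $(u-g)(u-g^{-1})=O(1/d)$ and $|g|^{-1}\ge1+\eta/2$, we have $u=g+\cO(1/d)$. Taylor's formula and an integration by parts give
\begin{equation}\label{eq:ah}
a_\ell(h_z)=\frac1{2\pi\mathrm i\,\ell}\oint_{|\zeta|=1}\frac{\psi'(\zeta)\,\zeta^\ell}{\psi(\zeta)-z}\dd\zeta+\cO(d^{-k_0-1})=\frac{u^\ell}\ell+\cO(d^{-k_0-1}).
\end{equation}
A subscript $\le L$ means that a formal series is truncated at degree $L$ in $u$ and evaluated at this point. Note that $|t|\le1/q$. Put
\[
\varepsilon=N^{-1/2}+q^{-k_0},\qquad\hat G_i=u\,(R_{ii})_{\le L},\qquad\check G=(z+M)^{-1}.
\]

\begin{lemma}[Local law to all orders]\label{lem:local}
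We have $G_{ii}=\hat G_i+\cO_2(\varepsilon)$ and $G_{ii}=\check G_{ii}+\cO_2(N^{-1/2})$.
\end{lemma}

\begin{proof}
Let $\hat S_i=\sum_{j\ne i}M_{ij}^2\hat G_j^{(i)}$ and $\hat Z_i=\hat G_i(z-\hat S_i)-1$. We have $uz=1+\cK_{\le L}+O(q^{-k_0-1})$. Up to $O(q^{-k_0-1})$ in $L^2$, the tree value of $\hat Z_i$ is therefore
\[
\sR_{\le L}\big(1+(b_q)_{\le L}-t\,\Xi_{\le L}\big)-1 .
\]
By \eqref{eq:rec}, this contains only powers $t^n$ with $2n>L$. Lemmas \ref{lem:gw} and \ref{lem:walk} give $\|\hat Z_i\|_2\le C\varepsilon$. For $j\ne i$ and fixed $n$, the same two lemmas give
\[
\|\hat G_j-\hat G_j^{(i)}\|_2^2\le\frac CN,\qquad\Var\Big(\frac1N\sum_j\hat G_j\Big)\le\frac CN,\qquad\E|\hat G_i-u|^{2n}\le C\Big(q^{-2n}+\frac1N\Big).
\]
Let $\Omega_i=\{|\hat G_i-u|\le1\}$. The last bound implies, for every fixed $n$,
\begin{equation}\label{eq:bad}
\big\|(1+|\hat G_i|+|\hat G_j|)^n\,\mathbf 1_{(\Omega_i\cap\Omega_j)^c}\big\|_2\le C\varepsilon .
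\end{equation}

Put $D_i=G_{ii}-\hat G_i$ and $\vartheta=\|D_i\|_2\lesssim1$. Lemma \ref{lem:schur} yields the identity
\[
D_i=G_{ii}\hat G_i\,(S_i-\hat S_i+Z_i)-G_{ii}\hat Z_i .
\]
By the bounds above and \eqref{eq:minor}--\eqref{eq:lin},
\[
S_i-\hat S_i=\frac1N\sum_{j\ne i}D_j^{(i)}+\beta_2\sum_{j\ne i}M_{ij}D_j^{(i)}=\E D_i+\cO_2(\vartheta/q+N^{-1/2}).
\]
The factor $G_{ii}\hat G_i\mathbf 1_{\Omega_i}$ is $\cO(1)$ and equals $g^2+\cO_2(1/q)$. Also $|\E D_i|\le\vartheta$. Using \eqref{eq:bad} outside $\Omega_i$, we obtain
\[
D_i=g^2\,\E D_i+\cO_2(\vartheta/q+\varepsilon).
\]
Take expectations and use $|1-g^2|\ge\eta/2$. This bounds $\E D_i$ and gives $\vartheta\lesssim\vartheta/q+\varepsilon$. Iterating $k_0$ times proves the first claim.

For the second claim, replace $\hat G_i$ by $\check G_{ii}$. The proof of Lemma \ref{lem:schur} applies to $-M$, so now $\hat Z_i=\cO_2(N^{-1/2})$. No truncation is needed, since $\check G_{ii}=\cO(1)$. The same steps give $\vartheta\lesssim\vartheta/q+N^{-1/2}$. The first term can be absorbed because $\eta\ge q^{-c_0}$.
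\end{proof}

For $e=\{i,j\}$ with $i\ne j$, define
\[
Q_{ij}(\varphi)=d\Big(\delta_e\Tr\varphi(M)-\frac2q\varphi'(M)_{ij}\Big),\qquad
\|\varphi\|_*^2=\frac1{N^2}\sum_{i\ne j}\E|Q_{ij}(\varphi)|^2 .
\]
For a loop $e=\{i,i\}$, we have $\delta_e\Tr\varphi(M)=\varphi'(M)_{ii}/q+\cO_2(1/d)$ if $\varphi=h_z$ or $\varphi=F_\ell$. By \eqref{eq:HS}, the same holds for $f_L$ with an error $O(1/d)$ in $L^2$. Hence \eqref{eq:ES} gives
\begin{equation}\label{eq:main}
\Var L_M(f_L)\le\frac CN\,\E\Tr f_L'(M)^2+\frac{CN}d\|f_L\|_*^2+\frac{C_L}d .
\end{equation}

By Lemma \ref{lem:walk}, all moments of the mean spectral measure of $M$ converge to those of the semicircle law. The functions $f_L'$ and $f_L''$ are polynomially bounded, uniformly in $N$. On $[-2,2]$,
\[
f_L'=\sum_{\ell>L}\tau_\ell(f)\Ch_\ell'+o(1)=O(1/L)+o(1),
\]
because $|\Ch'_\ell|\le\ell^2$ and $\tau_\ell(f)=O(\ell^{-4})$. The first term of \eqref{eq:main} is thus at most $CL^{-2}+o(1)$. It remains to show that $\|f_L\|_*=O(\varepsilon)$, and that $\|f_L\|_*=O(N^{-1/2})$ for odd $f$.

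The formal version of \eqref{eq:Phi} is
\[
\sum_\ell Q_{ij}(F_\ell)\frac{u^\ell}\ell=-d\log\Big[\Big(1-\frac{uR_{ij}}q\Big)^2-\frac{u^2R_{ii}R_{jj}}d\Big]-2quR_{ij}.
\]
Its coefficients are polynomials in walk sums with bounded coefficients, so $\|F_\ell\|_*=O(1)$. Its tree value is $\sum_{n\ge1}q^{2-n}(t\sR\sR')^n/n$. This is even in $u$, so $\|F_\ell\|_*=O(N^{-1/2})$ for odd $\ell$.

Let $\lambda(y)=\sum_{n=1}^Ld^{1-n}y^n/n$. The tree value of $\lambda(\hat G_i\hat G_j)$ agrees with the series above up to degree $L$ in $u$. By Lemma \ref{lem:gw}, its remaining terms are $O(q^{1-L/2})=O(q^{-k_0})$ in $L^2$. Lemma \ref{lem:walk} gives
\[
\sum_{\ell\le L}Q_{ij}(F_\ell)\frac{u^\ell}\ell=\lambda(\hat G_i\hat G_j)+\cO_2(\varepsilon).
\]
On the other hand, \eqref{eq:Phi} gives
\begin{equation}\label{eq:Qh}
Q_{ij}(h_z)=-d\log(1-G_{ii}G_{jj}/d)+\cO(|G_{ij}|)=\lambda(G_{ii}G_{jj})+\cO(|G_{ij}|+d^{-L}).
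\end{equation}
By Lemma \ref{lem:local} and \eqref{eq:bad}, $\lambda(G_{ii}G_{jj})-\lambda(\hat G_i\hat G_j)=\cO_2(\varepsilon)$. Together with \eqref{eq:minor} and \eqref{eq:ah}, this shows that
\[
\Big\|h_z-\sum_{\ell\le L}a_\ell(h_z)F_\ell\Big\|_*\lesssim\varepsilon .
\]
Integrating against $\nu$ gives $\|f_L\|_*=O(\varepsilon)$.

If $f$ is odd, it is a superposition of the functions $(h_z(x)-h_z(-x))/2$. Formula \eqref{eq:Qh} holds for $h_z(-x)$ with $\check G$ in place of $G$. Its first equality and the second claim of Lemma \ref{lem:local} give $\|f\|_*=O(N^{-1/2})$. Only odd $\ell$ occur in $f_L$, so $\|f_L\|_*=O(N^{-1/2})$ as well. \qed

\section{Proof of Theorem \ref{thm:mean}}

Averaging over $A_e$ gives $\E X=\E[(X+p_e\delta_eX)|_{A_e=0}]$. Apply this to $\delta_eX$ and $\delta_e^2X$. We obtain
\begin{equation}\label{eq:conv}
\E\nabla_eX=\E\delta_eX-p_e\E\delta_e^2X+O\big(p^2\sup|\delta_e^3X|\big).
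\end{equation}

\subsection{Proof of \eqref{eq:shift}}

We interpolate the signal strength, which we denote by $\lambda$, from $0$ to $\gamma_N$. The estimates of Section \ref{sec:res} are uniform in $\lambda$. Write $w=\sum_{a=1}^{K-1}\xi_a\xi_a^T$, where the vectors $\xi_a$ are orthogonal, have bounded entries with sum zero, and satisfy $\|\xi_a\|^2=N$.

Let $\xi=\xi_a$ and $y_i=\xi_i+(MG^{(i)}\xi)_i$. Then $(G\xi)_i=G_{ii}y_i$, and $y_i=\cO_2(1)$ by \eqref{eq:lin}. By \eqref{eq:minor},
\[
(BG\xi)_i-(BG^{(i)}\xi)_i=(BG)_{ii}\,y_i=\cO_2(N^{-1/2}).
\]
Lemma \ref{lem:schur} now gives $\E(G\xi)_i=g\xi_i+g\,\E(BG\xi)_i+\cO(1/q)$. We have $B\xi=(\lambda+O(1/N))\xi$. Also $|1-\lambda g|\ge c\eta$, because $|\operatorname{Im}g^{-1}|\ge\eta$. Taking the inner product with $\xi$ and summing over $a$, we get
\begin{equation}\label{eq:iso}
\frac1N\sum_{i,j}w_{ij}\E G_{ij}=\frac{(K-1)g}{1-\lambda g}+\cO(1/q).
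\end{equation}

Differentiating the product measure gives $\partial_\lambda\E\Phi=(q/N)\sum_ew_e\E\nabla_e\Phi$. The loops contribute $\omega(K-1)g+\cO(1/q)$. For the other edges we use \eqref{eq:conv}. Since $\delta_e^3\Phi=\cO(q^{-3})$, its error terms add up to $\cO(p)$.

Next we insert \eqref{eq:Phi} and expand in $x=G_{ii}G_{jj}/d$. The sums $\sum_i\xi_iG_{ii}^n$ have mean zero by symmetry. By \eqref{eq:var} and $\|G\|\le1/\eta$, for $n\ge1$,
\[
\Big|\frac qN\sum_{i\ne j}w_{ij}\E x^n\Big|\le\frac{Cn^2q}{(\eta^2d)^n},\qquad
\Big|\frac1N\sum_{i\ne j}w_{ij}G_{ij}x^n\Big|\le\frac C{\eta(\eta^2d)^n},\qquad
\frac qN\sum_{i\ne j}\frac{|G_{ij}|^2}d\lesssim\frac1q .
\]
These terms add up to $\cO(1/q)$. So only the term $2G_{ij}/q$ of $\delta_e\Phi$ contributes. In $p_e\delta_e^2\Phi$, the part $p$ of $p_e=p+\lambda qw_e/N$ contributes $\cO(1/q)$ by the same bounds. Since $\delta_e^2\Phi=2x+\cO(|G_{ij}|/d+d^{-2})$, the other part contributes
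\[
-\frac{\lambda d}{N^2}\sum_{i<j}w_{ij}^2\,\E\delta_e^2\Phi=-(K-1)\lambda g^2+\cO(1/q).
\]
Combining these with \eqref{eq:iso}, we find
\[
\partial_\lambda\E\Phi=(K-1)\Big[\frac g{1-\lambda g}-(1-\omega)g-\lambda g^2\Big]+\cO(p+1/q).
\]
We have $\tau_\ell(h_z)=g^\ell/\ell$ for $\ell\ge1$, and $g(z-\lambda-\lambda^{-1})=(1-\lambda g)(1-g/\lambda)$. Hence the bracket equals $\partial_\lambda\mathfrak m_\lambda(h_z)$, both for $|\lambda|<1$ and for $|\lambda|>1$. The function $\mathfrak m_\lambda$ is continuous in $\lambda$ and vanishes at $0$. Integrating in $\lambda$, and then against $\nu$, proves \eqref{eq:shift}.

\subsection{Proof of \eqref{eq:null}}

Let $K=1$ and $m_n=\E G_{ii}^n$. We have $zG=I+MG$ and $\E[M_eX]=(q/N)\E\nabla_eX$. Therefore
\[
zm_{n+1}=m_n+\frac1{N^2}\sum_{i,j}\E\nabla_{ij}X_{ij},\qquad X_{ij}=qG_{ij}G_{ii}^n,
\]
where the terms $i=j$ are present only if $\omega=1$. For $i\ne j$, expanding \eqref{eq:two} in $G_{ij}$ gives
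\[
X_{ij}(s)-X_{ij}(0)=\frac{sG_{ii}^{n+1}G_{jj}}{(1-s^2x)^{n+1}}+(2n+1)sG_{ii}^nG_{ij}^2+\frac{G_{ij}}q\Theta_s(G_{ii},G_{jj})+\cO\Big(\frac{|G_{ij}|^2}q\Big).
\]
Here $\Theta_s$ is a power series whose terms are absolutely summable to $\cO(1)$ when its arguments have modulus $1/\eta$. Since $\|G\|\le1/\eta$, the averages over $i\neq j$ of the last two terms are $\cO(1/(Nq))$.

Apply \eqref{eq:conv}, noting that $\delta_e^3X_{ij}=\cO(1/d)$ and $p/d=(1+O(p))/N$. Factorize the averages of the first term by \eqref{eq:var}. This yields
\begin{equation}\label{eq:hier}
zm_{n+1}=m_n+\sum_{r\ge0}\binom{n+r}rd^{-r}m_{n+r+1}m_{r+1}+\frac{e_n}N,\qquad e_n=\cO(1).
\end{equation}

We now compute $e_0$. Since $\delta_e\Tr G=\cO(|(G^2)_{ij}|/q+1/d)$, the bound \eqref{eq:ES} gives $\Var\langle G\rangle\lesssim1/(Nd)$. The factorization therefore contributes only $\cO(1/d)$ to $e_0$. Up to $\cO(p+1/q)$, the other contributions are:
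\begin{itemize}
\item $-g^2$, from the missing diagonal in the first term;
\item $-6g^4$, from $-p\,\delta_e^2$ applied to the first term;
\item $-g'-g^2$, from the second term, since $\E\langle G^2\rangle=-g'+\cO(1/q)$ by Cauchy's estimate;
\item $\omega g^2$, from the loops.
\end{itemize}
Thus $e_0=-g'-(2-\omega)g^2-6g^4+\cO(p+1/q)$.

The moments $\E\sG^n$ satisfy \eqref{eq:hier} with $e_n=0$. Indeed, \eqref{eq:rde} and the Mecke formula for the Poisson sum give
\[
z\,\E\sG^{n+1}=\E\sG^n+\E\big[\sG'\sG^{n+1}(1-\sG\sG'/d)^{-n-1}\big],
\]
where $\sG'$ is an independent copy of $\sG$. Also $\sG=g+\cO_2(1/q)$, by \eqref{eq:rde} and the argument of Lemma \ref{lem:schur}.

Put $y_n=m_n-\E\sG^n$ and $Y_n=\max_{l\le n}|y_l|\lesssim1$. Fix $k$ with $d^k\ge N^2$. Subtracting the two systems gives $y_0=0$ and
\[
(z-g)y_{n+1}=y_n+g^{n+1}y_1+e_n/N+\cO\big(Y_{n+k+1}/q+N^{-2}\big).
\]
Since $|z-2g|\ge\eta$ and $|z-g|\ge1$, it follows that $Y_n\lesssim1/N+Y_{n+k}/q$ for each fixed $n$. Iterating $2k$ times gives $Y_n\lesssim1/N$. The equation for $n=0$ now reads
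\[
\E\Tr G-N\,\E\sG=Ny_1=\frac{-g'-(2-\omega)g^2-6g^4}{z-2g}+\cO(p+1/q).
\]
For $f(x)=(z-x)^{-1}$ we have $\tau_\ell(f)=g^\ell/(z-2g)$ and
\[
\frac{f(2)+f(-2)}4-\frac{\tau_0(f)}2=\sum_{k\ge1}\tau_{2k}(f)=\frac{-g'}{z-2g}.
\]
This proves \eqref{eq:null} for resolvents, with error $\cO(p+1/q)$. The general case follows from \eqref{eq:HS} with $\varphi=f$. \qed

\begin{thebibliography}{99}
\bibitem{B} D. Banerjee, Contiguity and non-reconstruction results for planted partition models: the dense case, \emph{Electron. J. Probab.} 23 (2018).
\bibitem{BM} D. Banerjee and Z. Ma, Optimal hypothesis testing for stochastic block models with growing degrees, arXiv:1705.05305, version of August 2017.
\bibitem{BL} C. Bordenave and M. Lelarge, Resolvent of large random graphs, \emph{Random Structures Algorithms} 37 (2010).
\bibitem{BLS} C. Bordenave, M. Lelarge and J. Salez, The rank of diluted random graphs, \emph{Ann. Probab.} 39 (2011).
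\bibitem{CL} H. W. Chung and J. O. Lee, Weak detection in the spiked Wigner model, arXiv:1809.10827.
\bibitem{GHLZ} R. Geng, Z. He, D.-Z. Liu and G. Zou, BBP transition for deformed inhomogeneous random matrices, arXiv:2610.24796.
\bibitem{HLY} Y. Han, J. O. Lee and W. Yang, Spectral properties and weak detection in stochastic block models, arXiv:2309.08183.
\bibitem{He} Y. He, Bulk eigenvalue fluctuations of sparse random matrices, arXiv:1904.07140.
\bibitem{HLaY} J. Huang, B. Landon and H.-T. Yau, Transition from Tracy--Widom to Gaussian fluctuations of extremal eigenvalues of sparse Erd\H os--R\'enyi graphs, \emph{Ann. Probab.} 48 (2020).
\bibitem{HY} J. Huang and H.-T. Yau, Edge universality of sparse random matrices, preprint, 2022.
\bibitem{J} S. Janson, Orthogonal decompositions and functional limit theorems for random graph statistics, \emph{Mem. Amer. Math. Soc.} 111 (1994).
\bibitem{JCL} J. H. Jung, H. W. Chung and J. O. Lee, Weak detection in the spiked Wigner model with general rank, arXiv:2001.05676.
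\bibitem{KKP} A. Khorunzhy, B. Khoruzhenko and L. Pastur, Asymptotic properties of large random matrices with independent entries, \emph{J. Math. Phys.} 37 (1996).
\bibitem{L} J. Lee, Higher order fluctuations of extremal eigenvalues of sparse random matrices, arXiv:2108.11634.
\bibitem{ST} M. Shcherbina and B. Tirozzi, Central limit theorem for fluctuations of linear eigenvalue statistics of large random graphs. Diluted regime, arXiv:1111.5492.
\bibitem{ZZ} X. Zhu and Y. Zhu, Central limit theorems for linear spectral statistics of inhomogeneous random graphs with graphon limits, arXiv:2412.19352.
\end{thebibliography}

\end{document}
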